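# The Exact Worst-Case Rate of EMC²: Matching Bounds and a Step-Size Threshold for Persistent Negative Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

EMC² (Yau et al., 2024) minimizes the global contrastive loss by SGD, drawing negatives from one persistent Metropolis–Hastings chain per anchor. With $m$ anchors, $m_{\rm neg}$ negatives, inverse temperature $\beta$ and $R$ chain steps per visit, its known guarantee carries the factor $2^Rm^2m_{\rm neg}^2e^{6\beta}$. We determine how far this can be improved. Let $\kappa=\min\{m_{\rm neg},e^{2\beta}\}$. For normalized smooth nonconvex logits and short runs $R\ll\kappa$, the optimal worst-case squared gradient norm after $T$ iterations with batch size $B$ is
$$\Theta\Big(\min\Big\{1,\ \sqrt{\tfrac{\kappa}{BRT}}+\tfrac{m\kappa}{BRT}\Big\}\Big),$$
with absolute constants. The lower bound holds for every burn-in period, every step-size schedule in $[0,1]$, and every weighting of the iterates fixed in advance. The number of anchors is absent from the leading term, but it limits the step size. Around the step size $BR/(m\kappa)$, the worst-case limiting error jumps from $\Theta(1/m)$ to $\Theta(1)$, and the algorithm can be driven away from a strongly convex minimum. As a consequence, short persistent runs save at most a logarithmic factor over classical burn-in, and they can lose a factor proportional to $m$.

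## 1 Introduction

Contrastive learning fits encoders $\phi,\psi$, with outputs of norm at most one, so that matching data receive similar features. We are given $m$ positive pairs $(x_i,y_i)$. Each *anchor* $x_i$ has a set $\mathbf D_{\rm neg}(x_i)$ of $m_{\rm neg}$ negatives. Define the *logits*
$$\ell_i^+(\theta)=\beta\,\phi(x_i;\theta)^\top\psi(y_i;\theta),\qquad \ell_{iz}(\theta)=\beta\,\phi(x_i;\theta)^\top\psi(z;\theta).$$
The global contrastive loss (Yuan et al., 2022) is
$$\mathcal L(\theta)=\frac1m\sum_{i=1}^m\Big[-\ell_i^+(\theta)+\log\sum_{z\in\mathbf D_{\rm neg}(x_i)}e^{\ell_{iz}(\theta)}\Big].\tag{1}$$

Its gradient involves the softmax distributions $p_{i,\theta}(z)\propto e^{\ell_{iz}(\theta)}$, which are costly to sample. EMC² stores one negative per anchor. It advances that negative by $R$ Metropolis–Hastings (M-H) steps whenever the anchor appears in a mini-batch. Yau et al. (2024) prove an $O(1/\sqrt T)$ rate although the chains are never given time to mix.

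Whether this saves work depends on the factors in front of the rate. We show that they are governed by
$$\kappa=\min\{m_{\rm neg},e^{2\beta}\},\qquad \tau=\frac mB\Big(1+\frac\kappa R\Big).\tag{2}$$
A chain forgets its state in about $\kappa$ M-H steps, which take about $\tau$ SGD iterations.

| Result | Coefficient of $1/(\gamma T)$ | Coefficient of $\gamma$ | Largest step size $\gamma$ |
|---|---|---|---|
| Yau et al. (2024), Theorem 3.7 | $1+\frac{m\,m_{\rm neg}e^{2\beta}}{BR}$ | $M=\frac{2^Rm^2m_{\rm neg}^2e^{6\beta}}{BR^2}$ | $1/M$ |
| Upper bound, Theorem 3.5 | $1$ | $\frac1B(1+\frac\kappa R)$ | $1/\tau$ |
| Best possible for $R\ll\kappa$, Theorems 4.4 and 4.6 | $1$ | $\frac1B(1+\frac\kappa R)$ | $1/\tau$ |

*Table 1. Bounds on $T^{-1}\sum_{t<T}\mathbb E\|\nabla\mathcal L(\theta_t)\|^2$ at a constant step size. Smoothness constants and powers of $\beta$ are suppressed.*

**Challenges in a Tight Analysis.** If the $m$ chains are treated as one Markov chain, general theory suggests the rate $\sqrt{\tau/T}$. To reach $\sqrt{\tau/(mT)}$ we must show that the chains average like independent ones, although they interact through $\theta$. The usual perturbation bound loses a factor $\kappa$ in measuring this interaction. For lower bounds, the noise cannot be chosen freely. It is generated by the logits that define the loss, and feedback from $\theta$ might cancel it.

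**Our Contributions.**

- We prove an upper bound for all $B$, $R$ and burn-in periods, with no logarithmic losses. It rests on a perturbation estimate for the M-H kernel that is uniform in $R$ and $\kappa$.
- We prove a matching lower bound for short runs. It allows arbitrary bounded schedules and output weights, uses a scalar parameter, and gives the chains exact initial samples.
- We show that the restriction $\gamma=O(1/\tau)$ is necessary. Above it, the averaged error can remain of constant order forever.
- We deduce that error $\epsilon^2$ costs $\Theta(\kappa\epsilon^{-4}+m\kappa\epsilon^{-2})$ proposals. When $e^{2\beta}\ge m_{\rm neg}$, this is at least of the order of the cost of exact gradient descent over all pairs.

Section 2 recalls the algorithm. Section 3 gives the upper bound and Section 4 the lower bounds. Proofs are in the appendices.

**Related Works.** The closest work is Yau et al. (2024), whose analysis applies the general theorem of Karimi et al. (2019). For chains that do not depend on $\theta$, iteration complexities nearly linear in the mixing time are known (Dorfman and Levy, 2022; Even, 2023). Two-state chains are a standard source of lower bounds in that setting; see Sarkar et al. (2026). Khodadadian et al. (2022) obtain a linear speedup from parallel chains with fixed kernels. Our upper bound uses the Poisson-equation method (Benveniste et al., 1990) and the explicit structure of the independence sampler (Liu, 1996; Smith and Tierney, 1996).

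Fitting a hard function to a given schedule follows Drori and Shamir (2020). Our instability is a relative of the failure of gradient descent–ascent without time-scale separation (Li et al., 2022), with the chains playing the maximizer.

At fixed temperature, other constant-batch methods for (1) use $O(m\epsilon^{-4})$ samples (Wang and Yang, 2022) or $O(m\epsilon^{-3})$ samples (Jiang et al., 2022). Growing inner batches can remove $m$ (He and Kasiviswanathan, 2023). Wei et al. (2026) study the exponential constants for convex logits. These results do not determine the rate of EMC².

## 2 The Method and Its Error

### 2.1 Negative Sampling via MCMC

An M-H step for anchor $i$ at state $z$ proposes a uniform negative $z'$ and accepts it with probability $\min\{1,e^{\ell_{iz'}(\theta)-\ell_{iz}(\theta)}\}$. We write $\mathbf K_{i,\theta}$ for this kernel. Its stationary distribution is $p_{i,\theta}$.

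### 2.2 State-dependent SGD

The algorithm stores $\theta_t$ and the chain states $Z_t=(Z_{i,t})_{i\le m}$. Fix a burn-in period $0\le P<R$. Iteration $t$ draws a fresh uniform $B$-subset $I_t\subseteq[m]$. For each $i\in I_t$ it runs $\mathbf K_{i,\theta_t}$ from $Z_{i,t}$, obtains $Z_i^{(1)},\dots,Z_i^{(R)}$, and stores the last of these. It then sets
$$\theta_{t+1}=\theta_t-\gamma_tG_t,\qquad G_t=\frac1B\sum_{i\in I_t}\Big[-\nabla\ell_i^+(\theta_t)+\frac1{R-P}\sum_{r=P+1}^R\nabla\ell_{iZ_i^{(r)}}(\theta_t)\Big].\tag{3}$$

The schedule $(\gamma_t)$ is deterministic. For a probability vector $w$ on $\{0,\dots,T-1\}$, the error is
$$\mathcal E=\sum_{t<T}w_t\,\mathbb E\|\nabla\mathcal L(\theta_t)\|^2.$$
Uniform weights give the criterion of Yau et al. Other choices include the last iterate and tail averages.

Throughout, $b=B/m$ and $\Delta=\sup\mathcal L-\inf\mathcal L$. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $\asymp$ means equality up to such constants.

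## 3 Convergence Analysis

We first study a single chain. We then use it to control the bias that remains stored in all $m$ chains.

### 3.1 Analysis of MCMC Negative Sampling

**Assumption 3.1.** All logits lie in $[-\beta,\beta]$.

Fix an anchor and a parameter, and write $\ell(z)$, $p$ and $\mathbf K$ for the corresponding objects. With $Y$ a uniform negative, define
$$A(s)=\mathbb E\min\{1,e^{\ell(Y)-s}\},\qquad \Phi(z,z')=\frac1{A(\max\{\ell(z),\ell(z')\})},\qquad d_r(z,z')=\mathbf 1_{z\ne z'}\Big(1+\frac{\Phi(z,z')}r\Big).$$
Since $A(\max\ell)\ge\max\{1/m_{\rm neg},e^{-2\beta}\}$, we have $\Phi\le\kappa$.

**Lemma 3.2.** *Under Assumption 3.1, the following hold for all $r\ge1$ and all $z,z'$.*

1. *$\|\mathbf K^r(z,\cdot)-\mathbf K^r(z',\cdot)\|_{\rm TV}\le e^{-r/\Phi(z,z')}$.*
2. *If $X\sim\mathbf K^r(z,\cdot)$, then $\mathbb E\,d_r(z,X)^2\le2+4\kappa/r$.*
3. *Let $\tilde{\mathbf K}$ be the kernel of logits $\tilde\ell$ with $\max|\tilde\ell-\ell|\le\eta$. There is a coupling of $X\sim\mathbf K^r(z,\cdot)$ and $\tilde X\sim\tilde{\mathbf K}^r(z,\cdot)$ with $\mathbb E\,d_r(X,\tilde X)\le2(e^{4\eta}-1)$.*

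The proof is in Appendix A. By part 1, $d_R$ bounds the number of visits for which a disagreement matters. Part 3 therefore bounds the entire future effect of a small perturbation by $O(\eta)$. In particular, the $R$-step kernel is Lipschitz in the logits with an absolute constant. The corresponding estimate of Yau et al., which they expected to be loose, contains $2^{R+1}e^{2\beta}$.

**Assumption 3.3.** Every logit is $1$-Lipschitz and has a $1$-Lipschitz gradient.

This is a choice of scale for $\theta$. It implies $\|G_t\|\le2$, $\|\nabla\mathcal L\|\le2$, and that $\nabla\mathcal L$ is $3$-Lipschitz.

Let $g_{i,\theta}(z)=\nabla\ell_{iz}(\theta)$ and
$$f_{i,\theta}=\frac1{R-P}\sum_{r=P+1}^R\big(\mathbf K_{i,\theta}^r-\mathbf 1p_{i,\theta}^\top\big)g_{i,\theta},\qquad \Pi_{i,\theta}=(1-b)I+b\,\mathbf K_{i,\theta}^R.$$
Here $\Pi_{i,\theta}$ is the transition of chain $i$ over one SGD iteration. If $\mathbb E_t$ denotes expectation given the past before iteration $t$, then
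$$\mathbb E_tG_t=\nabla\mathcal L(\theta_t)+\frac1m\sum_if_{i,\theta_t}(Z_{i,t}).\tag{4}$$
Put $n=\lceil\tau\rceil$ and $\varrho_j=e^{-j/(2\tau)}$. The normalized bias that would accumulate from $j$ iterations onward, if $\theta$ were frozen, is
$$U_j(\theta,Z)=\frac1{mn}\sum_{i=1}^m\sum_{s\ge j}\Pi_{i,\theta}^sf_{i,\theta}(Z_i).$$

**Lemma 3.4.** *Under Assumptions 3.1 and 3.3:*

1. *$f_{i,\theta}(z)$ is $C$-Lipschitz in $\theta$. Also, $U_j$ has norm at most $C\varrho_j$ and is $C\varrho_j$-Lipschitz in $\theta$.*
2. *Let $\vartheta$ be determined before iteration $t$, with $\|\theta_t-\vartheta\|\le1$. Then $U_j(\vartheta,Z_{t+1})-U_{j+1}(\vartheta,Z_t)$ has conditional mean of norm at most $C\varrho_j\|\theta_t-\vartheta\|/n$, and conditional variance at most $C\varrho_j^2/(mn)$.*

See Appendix B. The factor $1/m$ in the variance is the gain from having many chains.

### 3.2 Convergence to a Stationary Point

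> **Theorem 3.5.** *Let Assumptions 3.1 and 3.3 hold. For all $B,R,P,T$, any initialization and any constant step size $\gamma\le c/\tau$,*
> $$\frac1T\sum_{t<T}\mathbb E\|\nabla\mathcal L(\theta_t)\|^2\le C\Big(\frac{1+\Delta}{\gamma T}+\frac{\gamma\tau}m\Big).$$

The proof is in Appendix C. In the notation of Yau et al., the similarities $\phi^\top\psi$ are $L_P$-Lipschitz and $L_H$-smooth. Put $\Lambda=\max\{\beta^2L_P^2,\beta L_H\}$. Rescaling $\theta$ by $\sqrt\Lambda$ and using $\Delta\le4\beta$ gives the bound
$$C\Big(\frac{1+\beta}{\gamma T}+\frac{\gamma\Lambda^2}{B}\Big(1+\frac\kappa R\Big)\Big)\qquad\text{for }\gamma\le\frac c{\Lambda\tau}.$$
Thus the improvement needs no additional assumptions.

## 4 Lower Bounds: Hard Instances with One Parameter

Let $\mathcal F$ be the class of instances with the given $m,m_{\rm neg},\beta$ that satisfy Assumptions 3.1 and 3.3 and have $\Delta\le10$. An instance includes its initial point. The chains start from independent exact samples of $p_{i,\theta_0}$.

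Throughout this section we assume *short runs*:
$$R\le c_0\kappa,\tag{5}$$
where $c_0$ is a small absolute constant. This is the regime in which one visit does not mix a chain. It makes $\kappa$ and $\beta$ large and gives $\tau\asymp m\kappa/(BR)$.

### 4.1 Construction of the Instances

Let $\theta\in\mathbb R$, and give all anchors the same logits. Choose a multiple $q$ of $1/m_{\rm neg}$ in $[21/\kappa,22/\kappa]$. A fraction $q$ of the negatives are *hard* and the rest are *easy*, with
$$\ell_{\rm hard}(\theta)=\tfrac12\log\tfrac{1-q}q+\chi(\theta),\qquad \ell_{\rm easy}=-\tfrac12\log\tfrac{1-q}q.$$
An instance is specified by $\chi$ and the positive logit $\ell^+$. We will always have $|\chi|\le3/2$ and $|\ell^+|\le8$, so every logit $\ell$ lies in $(-\beta,\beta)$. It is realized by the unit vectors $\phi=(1,0)$ and $\psi=(\ell/\beta,\sqrt{1-\ell^2/\beta^2})$.

From now on we record only the type of a state, with $1$ for hard and $0$ for easy. One M-H step has
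$$\mathbb P(0\to1)=q,\qquad \mathbb P(1\to0)=qe^{-\chi(\theta)}.\tag{6}$$
Let $\hat Z_t$ be the fraction of hard samples used in $G_t$, and let ${\rm sig}(x)=e^x/(1+e^x)$. Then
$$\theta_{t+1}=\theta_t+\gamma_t\big[(\ell^+)'(\theta_t)-\chi'(\theta_t)\hat Z_t\big],\qquad \mathcal L'=-(\ell^+)'+\chi'\,{\rm sig}(\chi).\tag{7}$$

### 4.2 Effects of the Step-Size Schedule

Fix a schedule $\gamma_0,\dots,\gamma_{T-1}\in[0,1]$. Put $\Gamma_t=\sum_{0\le r<t}\gamma_r$, so that $\Gamma_t=0$ for $t\le0$. The first lemma penalizes small steps. The other two penalize large steps, through stale samples and through noise.

**Lemma 4.1.** *For any reals $a_1,\dots,a_J$, some instance in $\mathcal F$ has $\mathcal L'(\theta_t)^2\ge c/J$ at every $t<T$ with $\min_j|\Gamma_t-a_j|\le1$.*

**Lemma 4.2.** *There is an absolute $c_1>0$ with the following property. For any $0\le t_0<T$, some instance in $\mathcal F$ has $\mathbb E\mathcal L'(\theta_t)^2\ge c$ at every $t<T$ with $t_0\le t\le t_0+c_1\tau$ and $\Gamma_t-\Gamma_{t_0}\ge5$.*

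**Lemma 4.3.** *Some instance in $\mathcal F$ has $\mathbb E\mathcal L'(\theta_t)^2\ge c\tau/(mN)$ for every $t<T$ and every integer $N\ge\tau$ with $\Gamma_t-\Gamma_{t-N}\ge1$.*

> **Theorem 4.4.** *Assume (5), and let $B,P,T$ be arbitrary.*
>
> *(a) For every schedule in $[0,1]$ and all weights $w$,*
> $$\sup_{\mathcal F}\mathcal E\ge c\min\Big\{1,\ \sqrt{\frac\tau{mT}}+\frac\tau T\Big\}.$$
> *(b) For every constant step size $\gamma\le1/\tau$ and uniform weights,*
> $$\sup_{\mathcal F}\mathcal E\ge c\min\Big\{1,\ \frac1{\gamma T}+\frac{\gamma\tau}m\Big\}.$$

Appendix D proves the lemmas and the theorem. By (b), Theorem 3.5 is tight at every step size that it covers. Taking $\gamma=c\min\{1/\tau,\sqrt{m/(\tau T)}\}$ there, and using $\mathcal E\le4$, matches (a).

**Corollary 4.5.** *Under (5),*
$$\inf_{(\gamma_t)\subset[0,1],\,w}\ \sup_{\mathcal F}\ \mathcal E\ \asymp\ \min\Big\{1,\ \sqrt{\frac\kappa{BRT}}+\frac{m\kappa}{BRT}\Big\}.$$
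*For $\epsilon\le c$, the number $BRT$ of proposals needed to guarantee $\mathcal E\le\epsilon^2$ is therefore $\Theta(\kappa\epsilon^{-4}+m\kappa\epsilon^{-2})$, whatever the values of $B$, $R$ and $P$.*

The class $\mathcal F$ lies within the class of Yau et al. with $L_P=L_H=1$. For that larger class, our bounds match up to a power of $\beta$.

### 4.3 Effects of a Large Step Size

The term $\tau/T$ above comes from a single bad window of iterations. At a constant step size the obstruction is stronger: stale samples can prevent convergence altogether.

> **Theorem 4.6.** *Assume (5), $m\ge C$ and $B\le m/2$. For every constant step size $\gamma\ge C/\tau$, some instance in $\mathcal F$ satisfies*
> $$\frac1T\sum_{t=t_0}^{t_0+T-1}\mathbb E\mathcal L'(\theta_t)^2\ge c\qquad\text{for all }t_0\ge0\text{ and }T\ge C\tau\log m.$$
> *A single instance works for all such $\gamma\le4\pi$. Its loss is strongly convex on an interval that the iterates never leave. The bound holds from every point of that interval, including the minimizer, and from every state of the chains.*

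See Appendix E. At $\gamma=c/\tau$, Theorems 3.5 and 4.4 give a worst-case limiting error of $\Theta(1/m)$. Increasing the step size by a constant factor thus multiplies this error by order $m$.

The mechanism is that log-sum-exp contributes curvature through the response of the softmax to $\theta$. The chains supply that response only after a delay. In our instance the loss is concave near its minimizer when the negatives are frozen, so a fast iterate leaves before the chains react.

### 4.4 Comparison to Baselines

We count evaluations of anchor–negative pairs.

**Exact gradients.** Gradient descent reaches error $\epsilon^2$ on $\mathcal F$ with $O(m\,m_{\rm neg}\epsilon^{-2})$ evaluations. If $e^{2\beta}\ge m_{\rm neg}$, Corollary 4.5 shows that short-run EMC² needs at least this order. The inequality holds, for example, for the values $\beta=14.28$ and $m_{\rm neg}\approx10^5$ used by Yau et al.

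**Classical burn-in.** Take $B=1$, $P=R-1$ and $R=\lceil\kappa\log(4/\epsilon)\rceil$. By Lemma 3.2, the bias in (4) is at most $\epsilon/2$. The descent inequality then bounds the average error by $20/(\gamma T)+\epsilon^2/4+12\gamma$. Hence $O(\kappa\epsilon^{-4}\log(1/\epsilon))$ evaluations suffice for every $m$. Relative to this bound, short runs gain at most a factor $O(\log(1/\epsilon))$. On large datasets they lose a factor $\Omega(m\epsilon^2/\log(1/\epsilon))$.

## 5 Conclusion

We have determined the worst-case rate of short-run EMC², and its largest useful constant step size, up to absolute constants. The $m$ chains reduce noise as independent chains would, but their common delay forces a step size inversely proportional to $m$.

The lower bounds concern the update (3), and they are compatible with good performance on particular datasets. They do not cover momentum, adaptive steps, data-dependent output rules, or nonconstant schedules with steps above one. The exact rate between short runs and full burn-in also remains open.

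## A Proof of Lemma 3.2

**A representation of $\mathbf K^r$.** We derive a probabilistic form of the formula of Smith and Tierney (1996). Let $S=\ell(Y)+E$, where $E$ is an independent standard exponential variable. Then $A(s)=\mathbb P(S\ge s)$, and an M-H step from $z$ accepts $Y$ exactly when $S\ge\ell(z)$.

The pair $(Y,S)$ has density proportional to $e^{\ell(y)-s}\mathbf 1_{\ell(y)\le s}$. Given $S=s$, the proposal therefore has law $p(\cdot\mid\ell\le s)$. Let $\mathbf E_s$ be the kernel that resamples from this law when $\ell(z)\le s$ and stays at $z$ otherwise. Then $\mathbf K=\mathbb E\,\mathbf E_S$.

The sublevel sets are nested, so $\mathbf E_s\mathbf E_{s'}=\mathbf E_{\max\{s,s'\}}$. Take independent copies $(Y_k,S_k)$ for $1\le k\le r$, and put $(Y_0,S_0)=(z,\ell(z))$. It follows that
$$\mathbf K^r(z,\cdot)\text{ is the law of }Y_{k^*},\qquad k^*=\arg\max_{0\le k\le r}S_k.$$

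**Part 1.** Use the same variables for $z$ and $z'$. The outputs agree if some $k\ge1$ has $S_k>\max\{\ell(z),\ell(z')\}$. This fails with probability $(1-1/\Phi(z,z'))^r$.

**Part 2.** If $X\ne z$, then $\Phi(z,X)\le\max_{k\ge1}1/A(S_k)$. Each $A(S_k)$ is uniform on $[0,1]$, so $\mathbb P(X\ne z,\ \Phi(z,X)>s)\le r/s$. Since $\Phi\le\kappa$, integration gives $\mathbb E[\mathbf 1_{X\ne z}\Phi(z,X)^2]\le2r\kappa$. The claim follows.

**Part 3.** Use the same proposals and exponential variables for $\ell$ and $\tilde\ell$. If the outputs differ, the two largest $S_j$ are within $2\eta$ of each other. Hence some $k\ge1$ satisfies $|S_k-S_{-k}|\le2\eta$, where $S_{-k}=\max_{j\ne k}S_j$.

On this event, $\Phi(X,\tilde X)\le1/A(S_{-k}+2\eta)$. Because $A(s-d)\le e^dA(s)$ for $d\ge0$, the probability of the event given $S_{-k}$ is at most $(e^{4\eta}-1)A(S_{-k}+2\eta)$. Therefore
$$\mathbb E\,d_r(X,\tilde X)\le(e^{4\eta}-1)\sum_{k=1}^r\Big(\mathbb EA(S_{-k})+\frac1r\Big).$$
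Finally, $\mathbb EA(S_{-k})=\mathbb P(k^*=k)$, so the sum is at most $2$. ∎

## B Proof of Lemma 3.4

**A sampling estimate.** Let $W_1,\dots,W_m$ be independent with $\mathbb E\|W_i\|^2\le v$. Let $W$ be their sum over an independent uniform $B$-subset. Then
$$\mathbb E\|W-\mathbb EW\|^2\le2Bv,\qquad \mathbb E(W-\mathbb EW)^4\le C(Bv+B^2v^2),\tag{8}$$
where the second bound is for scalars with $|W_i|\le1$.

To see this, split $W$ into its conditional mean given the subset and the remainder. The remainder is conditionally a sum of independent centered terms. For the conditional mean, use Theorem 4 of Hoeffding (1963): sampling with replacement can only increase the expectation of a continuous convex function of the sum. Expanding the moments of the resulting independent sums gives (8).

**Part 1.** Drop the index $i$ and let $\mathbf D_r=\mathbf K^r-\mathbf 1p^\top$. We measure matrices by their largest absolute row sum. A tilde refers to a second parameter at distance $\eta\le1$.

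Lemma 3.2(1) gives $\|\mathbf D_r\|\le2e^{-r/\kappa}$. Lemma 3.2(3), together with its limit as $r\to\infty$, gives $\|\mathbf D_r-\tilde{\mathbf D}_r\|\le C\eta$. Since $\mathbf D_r=\mathbf D_{\lfloor r/2\rfloor}\mathbf D_{\lceil r/2\rceil}$, these combine to
$$\|\mathbf D_r-\tilde{\mathbf D}_r\|\le C\eta e^{-r/(2\kappa)}.$$
Thus both the norm of $\mathbf D_rg$ and its Lipschitz constant in $\theta$ are at most $Ce^{-r/(2\kappa)}$.

Let $V_s\sim{\rm Bin}(s,b)$. Then $\Pi^s=\mathbb E\,\mathbf K^{RV_s}$, and
$$\mathbb E\,e^{-RV_s/(2\kappa)}\le\exp\big(-sb(1-e^{-R/(2\kappa)})\big)\le\varrho_s,\tag{9}$$
by $1-e^{-x}\ge x/(1+x)$. As $\mathbf K^{r'}\mathbf D_r=\mathbf D_{r+r'}$, the norm and Lipschitz constant of $\Pi^sf$ are at most $C\varrho_s$. Part 1 follows from $\sum_{s\ge j}\varrho_s\le3n\varrho_j$.

**Part 2.** At the parameter $\vartheta$, put $F_j=\sum_{s\ge j}\Pi^sf$. Since $\sum_{s\ge0}\Pi^sf=b^{-1}\sum_{l\ge0}\mathbf K^{Rl}f$, we have
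$$F_j=\frac1b\,\mathbb E\sum_{l\ge V_j}\mathbf K^{Rl}f.$$
Now $\|f\|\le2$, so Lemma 3.2(1), the bound $\Phi\le\kappa$ and (9) give
$$\|F_j(z)-F_j(z')\|\le\frac{4\varrho_j}b\,d_R(z,z').\tag{10}$$

Each anchor contributes $(mn)^{-1}b(\mathbf K_{\theta_t}^R-\mathbf K_\vartheta^R)F_j(Z_{i,t})$ to the conditional mean. By (10) and Lemma 3.2(3), this has norm at most $C\varrho_j\|\theta_t-\vartheta\|/(mn)$. Summing over anchors proves the bound on the mean.

For the variance, the logits at $\theta_t$ and $\vartheta$ differ by at most $1$. Their functions $d_R$ therefore differ by a factor of at most $e^2$. By (10) and Lemma 3.2(2), the change in $F_j$ caused by one visit has second moment at most
$$C\varrho_j^2b^{-2}(1+\kappa/R)=C\varrho_j^2\tau/b.$$
By (8), the conditional variance is at most $CB\varrho_j^2\tau/(bm^2n^2)\le C\varrho_j^2/(mn)$. ∎

## C Proof of Theorem 3.5

Divide time into blocks of $n$ iterations. Put $h=\gamma n$, which is at most a small absolute constant, and let $\vartheta_k=\theta_{kn}$. Within block $k$ we have $\|\theta_t-\vartheta_k\|\le2h\le1$.

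Write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$ and define
$$g_k=\|\nabla\mathcal L(\vartheta_k)\|_{L^2},\qquad D_k=\max_{0\le l\le n}\|\theta_{kn+l}-\vartheta_k\|_{L^2},$$
$$N_k=\sup_{j\ge0}\varrho_j^{-1}\|U_j(\vartheta_k,Z_{kn})\|_{L^2},\qquad a_k=g_k+N_k+m^{-1/2}.$$

**Motion within a block.** Let $s=kn$, $\vartheta=\vartheta_k$ and $l\le n$. Telescope Lemma 3.4(2), using orthogonality for the martingale differences and the triangle inequality for the conditional means. This gives
$$\|U_j(\vartheta,Z_{s+l})-U_{j+l}(\vartheta,Z_s)\|_{L^2}\le C\varrho_j(D_k+m^{-1/2}).\tag{11}$$

For $t$ in the block, set
$$\zeta_t=\Big[\frac{G_t-\nabla\mathcal L(\vartheta)}n-(U_0-U_1)(\vartheta,Z_t)\Big]+\big[U_0(\vartheta,Z_{t+1})-U_1(\vartheta,Z_t)\big].$$
By (4) and Lemma 3.4, $\|\mathbb E_t\zeta_t\|\le C\|\theta_t-\vartheta\|/n$. Its conditional variance is at most $C/(Bn^2)+C/(mn)\le C/(mn)$, by (8) and $n\ge m/B$. Summing the definition of $\zeta_t$ yields
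$$\theta_{s+l}=\vartheta-h\Big[\frac ln\nabla\mathcal L(\vartheta)+U_0(\vartheta,Z_s)-U_0(\vartheta,Z_{s+l})+\sum_{t=s}^{s+l-1}\zeta_t\Big].\tag{12}$$
With (11), this gives $D_k\le Ch(a_k+D_k)$. For small $h$ we conclude that $D_k\le Cha_k$.

**Contraction of the stored bias.** By (11) with $l=n$ and Lemma 3.4(1),
$$N_{k+1}\le e^{-1/2}N_k+C(D_k+m^{-1/2})\le\tfrac34N_k+C(g_k+m^{-1/2}).$$
Also $N_0\le C$. Squaring and summing over $J$ blocks gives
$$\sum_{k<J}a_k^2\le C\Big(1+\frac Jm+\sum_{k<J}g_k^2\Big).\tag{13}$$

**Descent.** Let $y_k=\vartheta_k-hU_0(\vartheta_k,Z_{kn})$. By (12) and Lemma 3.4(1),
$$y_{k+1}=y_k-h\big[\nabla\mathcal L(\vartheta_k)+M_k+e_k\big].$$
Here $M_k=\sum_t(\zeta_t-\mathbb E_t\zeta_t)$ has conditional mean zero at the start of the block. Moreover, $\|M_k\|_{L^2}\le Cm^{-1/2}$ and $\|e_k\|_{L^2}\le CD_k\le Cha_k$.

We also have $\|\nabla\mathcal L(y_k)-\nabla\mathcal L(\vartheta_k)\|_{L^2}\le3hN_k$. Smoothness therefore implies
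$$\mathbb E\mathcal L(y_{k+1})\le\mathbb E\mathcal L(y_k)-hg_k^2+Ch^2a_k^2.$$
Sum this, apply (13), and use that $h$ is small:
$$\sum_{k<J}g_k^2\le C\Big(\frac{1+\Delta}h+\frac{hJ}m\Big).$$
By (13) and $D_k\le Cha_k$, the same bound holds for $\sum_{k<J}D_k^2$.

In block $k$, $\mathbb E\|\nabla\mathcal L(\theta_t)\|^2\le2g_k^2+18D_k^2$. Taking $J=\lceil T/n\rceil$ gives
$$\sum_{t<T}\mathbb E\|\nabla\mathcal L(\theta_t)\|^2\le C\Big(\frac{1+\Delta}\gamma+\frac{h(T+n)}m\Big).$$
Since $hn\le1/\gamma$ and $h\le2\gamma\tau$, the theorem follows. ∎

## D Proofs of Lemmas 4.1–4.3 and Theorem 4.4

We set $\chi(0)=\ell^+(0)=0$ and specify the derivatives on an interval. Beyond its endpoints, each derivative goes linearly to zero over one unit of length and then stays zero. This preserves Assumption 3.3 and changes the function by at most $1/2$ at each end. Note that $\Delta$ is at most the sum of the oscillations of $\chi$ and $\ell^+$.

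### D.1 Proof of Lemma 4.1

Take $\chi=0$, and define
$$g(x)=J^{-1/2}\exp\big(-\tfrac14\min_j|x-a_j|\big),\qquad g_t=g(\Gamma_t),\qquad \theta_t=\sum_{r<t}\gamma_rg_r.$$
Let $(\ell^+)'$ interpolate the values $g_t$ linearly at the points $\theta_t$, for $0\le t\le T$. It is well defined and $1$-Lipschitz, because
$$|g_{t+1}-g_t|\le(e^{\gamma_t/4}-1)g_t\le\theta_{t+1}-\theta_t.$$
By (7), these points are the iterates, and $|\mathcal L'(\theta_t)|=g_t$.

The increase of $\ell^+$ on $[\theta_t,\theta_{t+1}]$ is at most $e^{1/2}\int_{\Gamma_t}^{\Gamma_{t+1}}g^2$. Since $\int_{\mathbb R}g^2\le4$, its oscillation is at most $4e^{1/2}+1<8$. ∎

### D.2 Proof of Lemma 4.2

On $[-1,1]$ take $\chi'=1$ and $(\ell^+)'=-\theta$. On $[1,2]$ take $\chi'=2-\theta$ and $(\ell^+)'=-1$. For $\theta\ge2$, keep $\chi=3/2$.

For $0\le t\le t_0$, put
$$g_t=e^{-(\Gamma_{t_0}-\Gamma_t)/4},\qquad \theta_t=2+\sum_{r=t}^{t_0-1}\gamma_rg_r,$$
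and let $(\ell^+)'$ interpolate the values $-g_t$ at these points. As in D.1, the interpolant is $1$-Lipschitz, and $\ell^+$ varies by less than $4$ on $[2,\infty)$. Hence $-6\le\ell^+\le0$ and $\Delta\le9$.

The iterates follow these points and reach $2$ at time $t_0$. At that time each chain is still hard with probability ${\rm sig}(3/2)>0.81$. A step changes its type with probability at most $e^{3/2}q$. A chain used at iteration $t$ has made on average at most $R(1+b(t-t_0))$ steps since $t_0$. For small $c_0,c_1$, it follows that
$$\mathbb E\hat Z_t\ge0.8\qquad(t_0\le t\le t_0+c_1\tau).$$

On $[1,2]$, each update moves left by at least $\gamma_t$ and does not pass $-1$. On $[-1,1]$, the update is $\theta_{t+1}=(1-\gamma_t)\theta_t-\gamma_t\hat Z_t$, which preserves that interval.

Let $t_1$ be the first time with $\Gamma_{t_1}-\Gamma_{t_0}\ge1$. Then $\theta_{t_1}\in[-1,1]$. For $t$ as in the lemma we have $\Gamma_t-\Gamma_{t_1}\ge3$, so
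$$\mathbb E\theta_t\le e^{-3}-0.8(1-e^{-3})<-0.7.$$
On $[-1,1]$, the function $\mathcal L'=\theta+{\rm sig}(\theta)$ has slope at least $1$ and vanishes at some $\theta_*>-1/2$. Hence $\mathbb E\mathcal L'(\theta_t)^2\ge(\mathbb E\theta_t-\theta_*)^2\ge1/25$. ∎

### D.3 Proof of Lemma 4.3

On $[-1,1]$ take $\chi=\theta/8$ and $(\ell^+)'=-\theta$, and start at $0$. Then
$$\theta_t=-\frac18\sum_{r<t}\alpha_r\hat Z_r,\qquad \alpha_r=\gamma_r\prod_{r<r'<t}(1-\gamma_{r'}).\tag{14}$$
The weights sum to at most $1$, so all iterates lie in $[-1/8,0]$. The last $N$ weights sum to at least $1-e^{-1}$. Since $\mathcal L''\ge1$ there, it suffices to bound ${\rm Var}(\theta_t)$ from below.

Extend the process to negative times with step size zero. The chains start in stationarity, so this does not change its law.

We follow the change-of-measure idea of Chapman and Robbins (1951). Let $\delta=(qNBR)^{-1/2}\le1$. Define a second process, marked by tildes, in which $\mathbb P(0\to1)=q(1+\delta)$ during iterations $t-2N,\dots,t-1$. We show that this shifts the mean of $\theta_t$ by order $\delta$, despite the feedback.

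**Bounding the feedback.** Condition on all mini-batches. Write $k=e^{-\theta/8}\in[1,1+1/60]$ at the current iterate, and define $\tilde k$ likewise. Couple each M-H step by one uniform variable on $[0,1]$. Use its lowest values for $0\to1$ and its highest values for $1\to0$. Unequal states then merge with probability at least $2q$. Equal states separate with probability at most $q\delta+q|\tilde k-k|$.

We claim that $\mathbb P(\tilde Z\ne Z)\le\delta$ for every chain after every step. If this holds so far, (14) gives $\mathbb E|\tilde\theta-\theta|\le\delta/8$, and hence $\mathbb E|\tilde k-k|\le\delta/60$. The next disagreement probability is then at most $(1-2q)\delta+q\delta+q\delta/60\le\delta$. The claim follows by induction.

**Shifting the mean.** A second induction gives $\mathbb P(\tilde Z=1)\le2/3$, since the upward probability is at most $2q$ and the downward probability is at least $q$. Let $D=\mathbb E(\tilde Z-Z)$ for one chain. A modified step changes $D$ to
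$$(1-2q)D+q\delta\,\mathbb P(\tilde Z=0)-q\,\mathbb E\big[(\tilde k-1)\tilde Z-(k-1)Z\big]\ \ge\ (1-2q)D+q\delta\big(\tfrac13-\tfrac1{30}\big).$$
After $j$ modified steps, therefore, $D\ge0.15\,\delta\,(1-(1-2q)^j)\ge0$.

Now average over the mini-batches. For a chain used at an iteration $r\ge t-N$, the number of visits during $[t-2N,t-N)$ is $V\sim{\rm Bin}(N,b)$. We have
$$\mathbb E(1-2q)^{RV}\le e^{-NbqR}\le\tfrac12.$$
So the mean of $\hat Z_r$ increases by at least $c\delta$ for $t-N\le r<t$, and it does not decrease at earlier times. By (14), $\mathbb E\theta_t-\mathbb E\tilde\theta_t\ge c\delta$.

**Changing measure.** Let $\mathsf L$ be the likelihood ratio of the modified law of batches and types to the original law. Each of the $2NBR$ modified steps multiplies its second moment by at most $1+q\delta^2/(1-q)$. Thus $\mathbb E\mathsf L^2\le e^4$.

The iterate is the same function of the batches and types under both laws. Cauchy–Schwarz therefore gives
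$$c\delta\le\big|\mathbb E[\mathsf L(\theta_t-\mathbb E\theta_t)]\big|\le e^2\sqrt{{\rm Var}(\theta_t)}.$$
Finally, $\delta^2\asymp\tau/(mN)$. ∎

### D.4 Proof of Theorem 4.4

**Part (a).** Some window of at most $\lceil c_1\tau\rceil$ consecutive times, starting at $t_0$, carries weight at least $c\min\{1,\tau/T\}$. Lemma 4.2 covers its times with $\Gamma_t-\Gamma_{t_0}\ge5$. Lemma 4.1 with $J=5$ covers the others. One of these two sets carries half of the window's weight, so
$$\sup_{\mathcal F}\mathcal E\ge c\min\{1,\tau/T\}.$$
This proves (a) when $T\le m\tau$.

For $T>m\tau$, take $N=\lceil\sqrt{\tau T/m}\rceil\ge\tau$. At times with $\Gamma_t-\Gamma_{t-N}\ge1$, Lemma 4.3 gives error at least $c\sqrt{\tau/(mT)}$. At every other time, $\Gamma_t$ is within $1$ of $\Gamma_{N\lfloor t/N\rfloor}$. Lemma 4.1 with $J=\lceil T/N\rceil\le2\sqrt{mT/\tau}$ gives the same order there. One of the two sets carries weight at least $1/2$.

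**Part (b).** Lemma 4.1 with $a_j=j$ and $J=\lceil\gamma T\rceil$ gives $c\min\{1,1/(\gamma T)\}$. Let $N=\lceil1/\gamma\rceil\ge\tau$. If $T<2N$, this bound is already a constant. Otherwise Lemma 4.3 gives $c\gamma\tau/m$ at all $t\ge N$, which is at least half of the times. ∎

## E Proof of Theorem 4.6

**Reductions.** If $\gamma>4\pi$, choose $\alpha\in[1/2,1]$ with $\gamma\alpha\in2\pi\mathbb Z$. Take $\chi=0$, $\ell^+=\alpha\sin\theta$ and $\theta_0=0$. Every iterate then has $|\mathcal L'|=\alpha$.

For $\gamma\le4\pi$, note that replacing each logit $\ell(\theta)$ by $\ell(\varsigma\theta)$ multiplies the effective step size and the squared gradient by $\varsigma^2$. With $\varsigma$ a small absolute constant, it suffices to treat $C/\tau\le\gamma\le c$. Our bound will be uniform over initial states, so we may take $t_0=0$.

**The instance.** On $[-1,1]$ let $\chi=\theta$ and $(\ell^+)'=\frac12+a(\theta)$, extended as in Appendix D. Here $a$ is odd, equals $\theta/8$ on $[0,1/4]$, and is affine on $[1/4,1]$ with $a(1)=-1/2$. This instance lies in $\mathcal F$.

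The map $\theta\mapsto\theta+\gamma a(\theta)$ is increasing and $|\hat Z_t-\frac12|\le\frac12$, so $[-1,1]$ is invariant. Put $\mu(\theta)={\rm sig}(\theta)-\frac12$. On this interval, $\mathcal L'=\mu-a$ vanishes at $0$ and has slope at least ${\rm sig}'(1)-1/8>1/15$. It remains to bound the average of $\mathbb E\theta_t^2$ from below.

**One iteration.** Let $u$ be the fraction of hard chains minus $\frac12$. Condition on the current state, and mark the next state by a superscript $+$. With $\rho=1-q(1+e^{-\theta})$, define
$$\lambda(\theta)=\frac1{R-P}\sum_{r=P+1}^R(1-\rho^r),\qquad \nu(\theta)=b(1-\rho^R)\asymp\frac1\tau.$$
The function $\lambda$ and its first two derivatives are $O(qR)=O(c_0)$. Set
$$v=\theta/8-u-\lambda(\theta)(\mu(\theta)-u),\qquad Q=u^2+v^2.$$
By (6) and (7),
$$\mathbb Eu^+-u=\nu(\mu-u),\qquad\text{and}\qquad \mathbb E\theta^+-\theta=\gamma v\ \text{ if }|\theta|\le\tfrac14.\tag{15}$$

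For small $c_0$, the Hessian of $Q$ in $(\theta,u)$ lies between $cI$ and $CI$ on $[-1,1]\times[-\frac12,\frac12]$. In particular $Q\asymp\theta^2+u^2$. Fix an absolute $Q_0\in(0,1]$ such that $Q\le2Q_0$ implies $|\theta|,|u|\le1/4$.

Let $\xi=(\xi_\theta,\xi_u)$ be the centered increment, and put
$$\eta_0=\frac\gamma B+\frac1m,\qquad \omega=\frac{\gamma^2}B+\frac1{m\tau}\ge\frac{\eta_0}\tau.$$
A visit changes a chain's type with probability $\asymp qR$, and $BqR\asymp m/\tau$. By (8),
$$\mathbb E\xi_\theta^2\le\frac{C\gamma^2}B,\qquad \mathbb E\xi_u^2\le\frac C{m\tau},\qquad \mathbb E\|\xi\|^4\le C\eta_0\omega.\tag{16}$$

If $|u|\le1/4$, then also $\mathbb E\|\xi\|^2\ge c\omega$. Indeed, the type changes are independent given the batch, so $\mathbb E\xi_u^2\ge c/(m\tau)$. The choice of batch alone gives
$$\mathbb E\xi_\theta^2\ge\gamma^2(1-\lambda)^2\,\frac{1/4-u^2}B\cdot\frac{m-B}{m-1}\ge\frac{c\gamma^2}B.$$

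**Repulsion from the minimizer.** Suppose $Q\le2Q_0$. Write $\mu(\theta)=k\theta/8$, where $k\in[1.9,2]$. The definition of $v$ gives
$$\mu-u=\frac{(k-1)u+kv}{1-k\lambda}.$$
We have $\partial_\theta v\ge1/9$ and $|\partial_uv|\le1$. By (15), the derivative of $Q$ along the mean increment is
$$2\gamma v^2\partial_\theta v+2\nu(u+v\,\partial_uv)(\mu-u)\ \ge\ \tfrac29\gamma v^2+\frac{cu^2-Cv^2}\tau.$$

Put $\bar Q=\mathbb EQ^+$ and $\mathcal D=\gamma v^2+Q/\tau+\omega$. Since $\gamma\tau$ is large, the Hessian bounds yield
$$c\mathcal D\le\bar Q-Q\le C\gamma(Q+\eta_0).\tag{17}$$
At the mean next state, $|\partial_\theta Q|\le C(|v|+\sqrt Q/\tau)$ and $|\partial_uQ|\le C\sqrt Q$. Expanding there and using (16),
$${\rm Var}(Q^+)\le C\Big[\Big(v^2+\frac Q{\tau^2}\Big)\frac{\gamma^2}B+\frac Q{m\tau}+\eta_0\omega\Big]\le C\eta_0\mathcal D.\tag{18}$$

**A logarithmic potential.** Let $\eta=C_1\eta_0$, with $C_1$ a large absolute constant. Taking $\gamma$ small and $m$ large ensures $\eta\le Q_0/8$. Define $\Psi$ on $[0,\infty)$ by
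$$\Psi'(y)=\max\Big\{0,\ \frac1{y+\eta}-\frac1{Q_0}\Big\}.$$
It is concave and nondecreasing, with oscillation at most $\log m$. The function $\Psi(y)-\log(y+\eta)$ is convex, and $\log(1+z)\ge z-z^2/(1+z)$ for $z>-1$. Therefore
$$\mathbb E\Psi(Q^+)\ge\Psi(\bar Q)-\mathbb E\frac{(Q^+-\bar Q)^2}{(\bar Q+\eta)(Q^++\eta)}.\tag{19}$$

*Case $Q\le Q_0/8$.* By (17), $\bar Q+\eta\le2(Q+\eta)\le Q_0/2$. Hence $\Psi'(\bar Q)\ge1/(2(\bar Q+\eta))$. For large $C_1$, (17)–(19) give
$$\mathbb E\Psi(Q^+)-\Psi(Q)\ge\frac{(c-C/C_1)\mathcal D}{\bar Q+\eta}\ge c\Big(\omega+\frac1\tau\Big).$$
The last step uses $\mathcal D\ge\omega$ and $\mathcal D\ge(Q+\eta_0)/\tau$.

*Case $Q>Q_0/8$.* If $Q\le2Q_0$, then $\bar Q\ge Q$ by (17). Otherwise convexity gives $\bar Q\ge Q-C\gamma\ge Q_0$, because the mean increment has norm at most $C\gamma$. Either way, $\Psi(\bar Q)\ge\Psi(Q)$ and $\bar Q\ge Q_0/8$.

Splitting according to whether $Q^+\ge\bar Q/2$, the fraction in (19) is at most $C(Q^+-\bar Q)^2+C(Q^+-\bar Q)^4/\eta$. Since $Q$ is Lipschitz, (16) gives
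$$\mathbb E\Psi(Q^+)-\Psi(Q)\ge-C\omega.$$

**Averaging over time.** Let $T'$ be the expected number of times $t<T$ with $Q_t>Q_0/8$. Summing the two cases and dividing by $\omega+1/\tau$ gives
$$c(T-T')-CT'\le\tau\log m.$$
For $T\ge C\tau\log m$ we get $T'\ge cT$, and hence $T^{-1}\sum_{t<T}\mathbb E(\theta_t^2+u_t^2)\ge c$.

Finally, (15) and (16) imply $\mathbb E(u^+)^2\le(1-\nu)u^2+\nu\mu(\theta)^2+C/(m\tau)$. Summing this gives
$$\frac1T\sum_{t<T}\mathbb Eu_t^2\le C\Big(\frac1T\sum_{t<T}\mathbb E\theta_t^2+\frac1m+\frac\tau T\Big).$$
For large $m$ and $T/\tau$, the last two terms can be absorbed. Thus $T^{-1}\sum_{t<T}\mathbb E\theta_t^2\ge c$, which proves the theorem. ∎
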